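# A One-Step Proof of the Risk Bound for Learning Submodular Shell Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Bilmes bounded the risk of a mixture of submodular shells trained by projected subgradient descent with approximate inference. We prove their theorem, with smaller error terms, from the first update of the algorithm and Hoeffding's inequality for independent variables. The proof needs no regret bound, convexity argument or martingale. It also shows that the theorem's assumption of bounded weights is very restrictive. We therefore give a second, conventional proof that the same bound holds when only the returned weights are bounded, or when the weights are clipped.

## 1 Introduction

A set function is *submodular* if the gain from adding an element never increases as the set grows. Nonnegative combinations of such functions remain submodular, and in the monotone case they can be approximately maximized. Under a cardinality constraint, for instance, the greedy algorithm attains a fraction $1-1/e$ of the optimum [2]. Lin and Bilmes [1] used these facts to learn score functions for document summarization. Their main theorem (Theorem 1 of [1]) bounds the risk of the learned predictor when each maximization during training is solved only to within a factor $\rho$.

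The established route to such bounds follows the whole run of the algorithm. One telescopes squared distances to obtain a regret bound [3, 4, 5], and accounts for the inference error in every round. One then passes to the averaged weights using a martingale inequality and Jensen's inequality [6].

In this paper we show that the theorem needs none of these steps. The algorithm starts at zero, its first step size is $2/\lambda$, and its weights are assumed to be at most 1. So no coordinate of the first descent direction exceeds $\lambda/2$. Any example could have come first, and hence this restriction applies to every example. It forces the hinge loss of every admissible weight vector to be nearly $\rho$ times the largest possible loss, or more. The theorem follows by averaging.

Sections 2 and 3 give the setting and this proof. Section 4 treats weaker versions of the assumption, and is not needed for the main proof.

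## 2 Structured Prediction with Shell Scores

An example is a pair $z=(\boldsymbol x,\boldsymbol y)$, where $\boldsymbol y$ belongs to a finite set $\mathcal Y_{\boldsymbol x}$ of feasible outputs. A *submodular shell* is a rule that assigns a submodular function to each input. A list of $M$ shells thus gives a map $\boldsymbol f_{\boldsymbol x}:\mathcal Y_{\boldsymbol x}\to\mathbb R^M$, and weights $\boldsymbol w\in\mathbb R_+^M$ give the predictor

$$h(\boldsymbol x;\boldsymbol w)\in\operatorname*{argmax}_{\boldsymbol y'\in\mathcal Y_{\boldsymbol x}}\boldsymbol w^\top\boldsymbol f_{\boldsymbol x}(\boldsymbol y').$$

Predicting $\boldsymbol y'$ on example $z$ costs $\ell_z(\boldsymbol y')\ge0$. The *risk* under a distribution $D$ is

$$R(\boldsymbol w)\triangleq\mathbb E_{z\sim D}\big[\ell_z(h(\boldsymbol x;\boldsymbol w))\big].$$

As in [1], submodularity serves only to make approximate maximization efficient, and the results hold for arbitrary feature maps. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

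## 3 Learning the Mixture Weights

### 3.1 Large Margin Learning

The generalized hinge loss is

$$\hat\ell_z(\boldsymbol w)\triangleq\max_{\boldsymbol y'\in\mathcal Y_{\boldsymbol x}}\big(\boldsymbol w^\top\boldsymbol f_{\boldsymbol x}(\boldsymbol y')+\ell_z(\boldsymbol y')\big)-\boldsymbol w^\top\boldsymbol f_{\boldsymbol x}(\boldsymbol y).\tag{1}$$

Taking $\boldsymbol y'=\boldsymbol y$ shows that it is nonnegative. The maximization in (1) is called *loss augmented inference* (LAI).

The training examples $z_t=(\boldsymbol x^{(t)},\boldsymbol y^{(t)})$, $t=1,\dots,T$, are independent draws from $D$. We write $\boldsymbol f_t,\ell_t,\hat\ell_t$ for the functions attached to $z_t$, and put

$$\hat R(\boldsymbol w)\triangleq\frac1T\sum_{t=1}^T\hat\ell_t(\boldsymbol w).$$

### 3.2 Approximate Learning

**Definition 1** ($\rho$-approximate LAI). *For $0<\rho\le1$, an LAI procedure is $\rho$-approximate if it returns a feasible output whose objective value is at least $\rho$ times the maximum.*

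The learner of [1] is the following.

---
**Algorithm 1:** Projected subgradient descent with approximate LAI.

Start from $\boldsymbol w_0=\boldsymbol 0$. For $t=1,\dots,T$:

1. Obtain $\hat{\boldsymbol y}_t$ by running LAI on $z_t$ with weights $\boldsymbol w_{t-1}$.
2. Set $\boldsymbol g_t=\lambda\boldsymbol w_{t-1}+\boldsymbol f_t(\hat{\boldsymbol y}_t)-\boldsymbol f_t(\boldsymbol y^{(t)})$.
3. Set $\boldsymbol w_t=\max(\boldsymbol 0,\boldsymbol w_{t-1}-\eta_t\boldsymbol g_t)$.

Return $\frac1T\sum_{t=1}^T\boldsymbol w_t$.

---

Its parameters are set, in terms of a constant $G>0$, to

$$\eta_t=\frac2{\lambda t},\qquad\lambda=\frac GM\sqrt{\frac{2(1+\log T)}T}.\tag{2}$$

### 3.3 Analysis

Fix $0<\delta<1$, since there is nothing to prove for $\delta\ge1$. We use one outside fact, Hoeffding's inequality [7]: if $X_1,\dots,X_T$ are i.i.d. with values in $[0,B]$, then with probability at least $1-\delta$,

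$$\mathbb E X_1\le\frac1T\sum_{t=1}^TX_t+\varepsilon,\qquad\text{where }\ \varepsilon\triangleq B\sqrt{\frac{\log(1/\delta)}{2T}}.$$

The bounds assumed in the theorem are standing hypotheses on the quantities that Algorithm 1 computes. That is, they hold for almost every training sample.

**Theorem 1** (Lin and Bilmes [1]). *Suppose that all weights and all components of the feature vectors are at most 1, that the hinge losses are at most $B$, and that $\|\boldsymbol g_t\|\le G$. With the parameters (2), let Algorithm 1 return $\boldsymbol w^*$ under exact LAI and $\hat{\boldsymbol w}$ under $\rho$-approximate LAI. Then with probability at least $1-\delta$,*

$$R(\hat{\boldsymbol w})\le\frac1\rho\hat R(\boldsymbol w^*)+S(T),$$

*where*

$$S(T)=\frac{MG}\rho\sqrt{\frac{2(1+\log T)}T}+B\sqrt{\frac2T\log\frac1\delta}+\frac{1-\rho}\rho M.$$

*Proof.* Let $m(z)=\max_{\boldsymbol y'}\ell_z(\boldsymbol y')$ be the largest possible loss on $z$. Since $m(z)=\hat\ell_z(\boldsymbol w_0)$, it lies in $[0,B]$ almost surely.

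Consider the first step of the approximate run. As $\boldsymbol w_0=\boldsymbol 0$, the LAI objective is just $\ell_1$, so $\ell_1(\hat{\boldsymbol y}_1)\ge\rho\,m(z_1)$. The update gives $-\frac2\lambda\boldsymbol g_1\le\boldsymbol w_1\le\mathbf 1$, so $\boldsymbol g_1\ge-\frac\lambda2\mathbf 1$. Taking $\boldsymbol y'=\hat{\boldsymbol y}_1$ in (1), we get

$$\hat\ell_{z_1}(\boldsymbol u)\ \ge\ \ell_1(\hat{\boldsymbol y}_1)+\boldsymbol u^\top\boldsymbol g_1\ \ge\ \rho\,m(z_1)-\frac{\lambda M}2\qquad\text{for all }\boldsymbol u\in[0,1]^M.\tag{3}$$

The inequality between the outer terms of (3), for all $\boldsymbol u$ at once, is a property of $z_1$ alone, and it holds almost surely. Each $z_t$ has the same distribution as $z_1$, so almost surely all $T$ examples have this property. We may therefore put $\boldsymbol u=\boldsymbol w^*$ and average over $t$. Combining this with Hoeffding's inequality for the variables $m(z_t)$, we have, with probability at least $1-\delta$,

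$$R(\hat{\boldsymbol w})\ \le\ \mathbb E\,m(z)\ \le\ \frac1T\sum_{t=1}^Tm(z_t)+\varepsilon\ \le\ \frac1\rho\hat R(\boldsymbol w^*)+\frac{\lambda M}{2\rho}+\varepsilon.\tag{4}$$

The last two terms sum to at most $\frac{\lambda M^2}\rho+2\varepsilon+\frac{1-\rho}\rho M=S(T)$. ∎

Eqn (4) improves each of the three terms of $S(T)$. The first is divided by $2M$, the second is halved, and the third, which does not vanish as $T$ grows, is removed. The proof never uses the bounds on the features or on $\|\boldsymbol g_t\|$.

The proof also shows how much the hypothesis asks. The first inequality in (4) is true of every predictor. So under the assumptions of Theorem 1, every predictor satisfies the risk bound, whether trained or not. The cause is that Algorithm 1 takes a long first step and does nothing to keep its weights below 1. Assuming that they stay there is a strong condition on the data.

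## 4 Relaxing the Bound on the Weights

### 4.1 Weaker Hypotheses

One might instead bound only the returned weights, or impose the bounds only on the observed run, or enforce them by clipping. A single statement covers these three variants.

**Definition 2** (regular weights). *A vector $\boldsymbol w\ge\boldsymbol 0$ is regular if the constants $B$ and $G$ are valid at $\boldsymbol w$. That is, for $D$-almost every $z=(\boldsymbol x,\boldsymbol y)$,*

*(a) $\hat\ell_z(\boldsymbol w)\le B$, and*

*(b) $\|\lambda\boldsymbol w+\boldsymbol f_{\boldsymbol x}(\boldsymbol y')-\boldsymbol f_{\boldsymbol x}(\boldsymbol y)\|\le G$, where $\boldsymbol y'$ is the output of exact LAI.*

**Theorem 2.** *Suppose that all features are at most 1. Run Algorithm 1 with $\rho$-approximate LAI and the parameters (2), either as written or with step 3 projecting onto $[0,1]^M$. With probability at least $1-\delta$ the following implication holds. If $\boldsymbol w_0,\dots,\boldsymbol w_T$ are regular, $\|\boldsymbol g_t\|\le G$ for all $t$, and $\hat{\boldsymbol w}\le\mathbf 1$, then*

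$$R(\hat{\boldsymbol w})\le\frac1\rho\hat R(\boldsymbol u)+S(T)\qquad\text{for every }\boldsymbol u\in[0,1]^M.$$

The proof, in Appendix A, is a compact form of the conventional argument. Condition (b) is used only for $\boldsymbol w_T$, which enters the average but is never tested on a training example. It can be omitted if $\delta\le e^{-2/T}$, or if the algorithm averages $\boldsymbol w_0,\dots,\boldsymbol w_{T-1}$.

### 4.2 Examples

A one-element ground set $\{v\}$ separates the two theorems. Take the single feature $f(A)=|A|$, the true output $\{v\}$, and the Hamming loss, so that $\hat\ell(w)=\max(0,1-w)$. The first LAI call must return $\emptyset$. Hence $w_1=2/\lambda$, and the hypothesis of Theorem 1 fails once $\lambda<2$. With clipping, Theorem 2 applies with $B=G=1$ once $\lambda\le1$. For $\rho=1$ and $u=1$ its bound tends to zero, whereas always predicting $\emptyset$ has risk 1.

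More generally, let the features and the loss take values in $[0,1]$, as in the summarization models of [1]. Take $B=M+1$ and $G=2\sqrt M$, and suppose that $MT\ge8(1+\log T)$, so that $\lambda\le1$. On the cube, the hinge losses are then at most $B$, and the update vectors have norm at most $(1+\lambda)\sqrt M\le G$. The clipped algorithm therefore meets every hypothesis of Theorem 2 automatically.

## 5 Related work

Theorem 1 and Algorithm 1 are due to Lin and Bilmes [1]. Their proof is in a supplement that we were unable to consult. Our comparison is therefore with the regret and online-to-batch argument, which is the simplest earlier route we know to the theorem. Appendix A carries out that argument in full, so the two can be compared directly.

The ingredients of that route are not ours. The squared-distance analysis is that of Zinkevich [3], and its form for step sizes of order $1/t$ is due to Hazan, Agarwal and Kale [4]. Ratliff, Bagnell and Zinkevich [5] applied such methods to structured prediction and considered approximate subgradients. The passage from regret to risk is due to Cesa-Bianchi, Conconi and Gentile [6]. Streamlined accounts are given by Lacoste-Julien, Schmidt and Bach [8] for the optimization part and by Orabona [9] for the probabilistic part. These analyses track every iterate, whereas the proof in Section 3.3 inspects one.

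Learning with approximate inference has also been analyzed by Kulesza and Pereira [10], by Finley and Joachims [11] for cutting-plane training, by Martins, Smith and Xing [12] for linear programming relaxations, and by Wu et al. [13].

Closest in spirit to our argument is the observation that bounded gradients conflict with strong convexity on an unbounded domain; see Nguyen et al. [14] and Grimmer [15]. There too, a routine boundedness assumption proves to be much stronger than it looks. We know of no earlier derivation of Theorem 1 from the first update.

## 6 Conclusions

The risk bound of Lin and Bilmes follows, with smaller error terms, from one update of their algorithm and Hoeffding's inequality. The proof is this short because the assumption of bounded weights already constrains every example. Clipping the weights removes that assumption, and the conventional argument then yields the same bound as a guarantee about what training achieves.

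## Appendix A: Proof of Theorem 2

We use the martingale form of Hoeffding's inequality [16, Lemma A.7]: if $X_t\in[0,B]$ is adapted to a filtration $(\mathcal F_t)$, then

$$\frac1T\sum_{t=1}^T\mathbb E[X_t\mid\mathcal F_{t-1}]\le\frac1T\sum_{t=1}^TX_t+\varepsilon$$

with probability at least $1-\delta$.

Let $\mathcal F_t$ be the history of the first $t$ rounds. Set $X_t=\hat\ell_t(\boldsymbol w_{t-1})$ if $\boldsymbol w_{t-1}$ is regular, and $X_t=0$ otherwise. From now on, assume the displayed inequality and the premises of the implication. Writing $L(\boldsymbol w)=\mathbb E_z\hat\ell_z(\boldsymbol w)$, and using that $z_t$ is independent of $\mathcal F_{t-1}$, we have

$$\frac1T\sum_{t=1}^TL(\boldsymbol w_{t-1})\le\frac1T\sum_{t=1}^T\hat\ell_t(\boldsymbol w_{t-1})+\varepsilon.\tag{5}$$

**One round.** Fix $\boldsymbol u\in[0,1]^M$. Write $\boldsymbol w=\boldsymbol w_{t-1}$ and $\boldsymbol d_t=\boldsymbol f_t(\hat{\boldsymbol y}_t)-\boldsymbol f_t(\boldsymbol y^{(t)})$. Definition 1 and Eqn (1) give

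$$\rho\hat\ell_t(\boldsymbol w)-(1-\rho)\boldsymbol w^\top\boldsymbol f_t(\boldsymbol y^{(t)})\ \le\ \ell_t(\hat{\boldsymbol y}_t)+\boldsymbol w^\top\boldsymbol d_t\ \le\ \hat\ell_t(\boldsymbol u)+(\boldsymbol w-\boldsymbol u)^\top\boldsymbol d_t.\tag{6}$$

Neither projection increases the distance to $\boldsymbol u$. Expanding $\|\boldsymbol w-\eta_t\boldsymbol g_t-\boldsymbol u\|^2$ therefore yields

$$(\boldsymbol w-\boldsymbol u)^\top\boldsymbol g_t\le\frac{\lambda t}4\big(\|\boldsymbol w-\boldsymbol u\|^2-\|\boldsymbol w_t-\boldsymbol u\|^2\big)+\frac{G^2}{\lambda t}.$$

Also $(\boldsymbol w-\boldsymbol u)^\top\boldsymbol w\ge\frac14\|\boldsymbol w-\boldsymbol u\|^2-\frac13\|\boldsymbol u\|^2$, because the two sides differ by $\frac1{12}\|3\boldsymbol w-\boldsymbol u\|^2$. Put $\Phi_t=\frac{\lambda t}4\|\boldsymbol w_t-\boldsymbol u\|^2$. Since $\boldsymbol d_t=\boldsymbol g_t-\lambda\boldsymbol w$ and $\|\boldsymbol u\|^2\le M$,

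$$(\boldsymbol w-\boldsymbol u)^\top\boldsymbol d_t\le\Phi_{t-1}-\Phi_t+\frac{\lambda M}3+\frac{G^2}{\lambda t}.\tag{7}$$

**Averaging.** Insert (7) into (6) and average over $t$. We have $\Phi_0=0\le\Phi_T$, and

$$\frac1T\sum_{t=1}^T\boldsymbol w_{t-1}^\top\boldsymbol f_t(\boldsymbol y^{(t)})\le\mathbf 1^\top\hat{\boldsymbol w}\le M,\qquad\frac1T\sum_{t=1}^T\frac{G^2}{\lambda t}\le\frac{G^2(1+\log T)}{\lambda T}=\frac{\lambda M^2}2.$$

Hence

$$\frac\rho T\sum_{t=1}^T\hat\ell_t(\boldsymbol w_{t-1})\le\hat R(\boldsymbol u)+(1-\rho)M+\frac56\lambda M^2.\tag{8}$$

**From hinge loss to risk.** Taking $\boldsymbol y'=h(\boldsymbol x;\boldsymbol w)$ in (1) shows that $R\le L$. The function $L$ is convex, so

$$R(\hat{\boldsymbol w})\le\frac1T\sum_{t=1}^TL(\boldsymbol w_{t-1})+\frac{L(\boldsymbol w_T)-L(\boldsymbol 0)}T.\tag{9}$$

For almost every $z$, let $\boldsymbol y'$ be the exact LAI output at $\boldsymbol w_T$. Since $\ell_z(\boldsymbol y')\le\hat\ell_z(\boldsymbol 0)$, condition (b) gives

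$$\hat\ell_z(\boldsymbol w_T)-\hat\ell_z(\boldsymbol 0)\le\boldsymbol w_T^\top\big(\boldsymbol f_{\boldsymbol x}(\boldsymbol y')-\boldsymbol f_{\boldsymbol x}(\boldsymbol y)\big)\le G\|\boldsymbol w_T\|-\lambda\|\boldsymbol w_T\|^2\le\frac{G^2}{4\lambda}.$$

The last term of (9) is thus at most $G^2/(4\lambda T)\le\lambda M^2/8$. Combining (5), (8) and (9), and using $\frac56+\frac18<1$, we obtain

$$R(\hat{\boldsymbol w})\le\frac{\hat R(\boldsymbol u)+(1-\rho)M+\lambda M^2}\rho+\varepsilon\le\frac1\rho\hat R(\boldsymbol u)+S(T).\qquad∎$$

Without condition (b), the last term of (9) is still at most $B/T$. This is at most $\varepsilon$ when $\delta\le e^{-2/T}$, and $S(T)$ contains $2\varepsilon$, so the conclusion stands. If the algorithm averages $\boldsymbol w_0,\dots,\boldsymbol w_{T-1}$, that term is absent.
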